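# Partial Error Mitigation for Parameterized Quantum Circuits: The Exact Bias–Variance Trade-Off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum error mitigation (QEM) reduces the bias that gate noise causes in variational quantum algorithms, at a cost in measurement shots. If a circuit suffers $\lambda$ faults on average, probabilistic error cancellation (PEC) removes a fraction $r$ of the noise with about $e^{4r\lambda}$ shots. This paper shows that this cost is exponentially too high for every $0<r<1$. The optimal cost is $e^{E\lambda+o(\lambda)}$, where $(r,E)$ lies on the cycloid

$$r=\frac{\phi+\sin\phi}{\pi},\qquad E=2(1-\cos\phi),\qquad 0<\phi<\pi .$$

Halving the noise thus takes $e^{0.653\lambda}$ shots in place of $e^{2\lambda}$. An explicit estimator attains the curve for every circuit. A matching converse covers all adaptive black-box protocols that insert Pauli gates, under any weak local Pauli noise on sufficiently many qubits. We also determine the exact exponential rate of the minimax estimation error, the shot exponent of training, and the lowest training error floor that a given budget allows. Finally, for inputs that are highly mixed on average, the exponential cost disappears: the noise can be halved to accuracy $\delta$ with $O(\delta^{-6})$ shots, whatever the size of the circuit.

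## I. Introduction

### A. Motivation

Jose and Simeone [1] analyzed stochastic gradient descent (SGD) for the variational quantum eigensolver (VQE) on a device with Pauli noise. Without QEM, their convergence bound has an error floor caused by biased gradients. With PEC [2], [3], the floor vanishes and the variance grows. They asked when this exchange of bias for variance is worthwhile.

Their analysis compares upper bounds at two extremes, no cancellation and full cancellation. Once a circuit suffers many faults, the first is inaccurate and the second is unaffordable. The question then becomes quantitative. How much noise can any protocol remove with a given number of shots, how accurately, and what does this achieve for training?

The established way to interpolate is to cancel a fraction of the noise at each gate [5], [6]. Its shot exponent is linear in that fraction. We show that the optimal exponent is strictly smaller, and we compute it.

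### B. Main Contributions

- **An exponential improvement on PEC for all circuits (Theorem 3.1).** We construct an estimator that uses the same operations as PEC and has exponentially small bias. Its shot exponent $E(r)$ is the cycloid above. For small $r$, it is $E(r)\sim\pi^2r^2/4$.
- **The exact trade-off (Theorem 3.2).** For each $r$ and each budget $e^{E\lambda}$ with $0<E<4$, we find the exponential rate of the minimax error. There are three phases: PEC is optimal in the first, PEC is exponentially suboptimal in the second, and no protocol improves on guessing in the third.
- **Optimal training (Theorems 4.1 and 4.2).** The same cycloid is the threshold for finding a stationary point of the reduced-noise loss. It also gives the minimax error floor on the noiseless loss, which is the criterion of [1].
- **A size-independent cost for mixed inputs (Theorem 5.1).** If the average input state is highly mixed, then $O(\delta^{-\pi/\arcsin(1-r)})$ shots suffice for accuracy $\delta$, for every circuit and every parameter value.

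| Fraction $r$ removed | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|---|
| PEC shot exponent $4r$ | 0.4 | 1 | 2 | 3 | 3.6 |
| Optimal shot exponent $E(r)$ | 0.025 | 0.156 | 0.653 | 1.611 | 2.595 |
| Power of $1/\delta$ for mixed inputs | 2.81 | 3.70 | 6 | 12.4 | 31.4 |

*Table I: Cost of removing a fraction $r$ of the noise.*

### C. Related Works

Partial cancellation was introduced by Cai [5] and by Mari, Shammah and Zeng [6]. Piveteau, Sutter and Woerner [7] traded bias against overhead by numerically optimizing the decompositions of individual gates. Chen [8] organized PEC by the number of inserted faults and truncated the resulting series.

The closest construction is that of Suchsland et al. [9]. They view the noisy expectation as a Laplace transform over Pauli path weights. They then design signed combinations of insertion counts, or of amplified noise levels, that cancel the noise on paths below a chosen weight. The accuracy depends on the weight distribution of the circuit. Our estimators use the same two kinds of combination. We target a reduced noise level, which permits guarantees for all circuits and matching converses.

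Optimal exact decompositions were studied in [10], and exponential lower bounds for recovering noiseless values were proved in [11]–[14]. In particular, [11], [12] show that PEC is optimal for fully removing local dephasing, which corresponds to the endpoint $E(1)=4$. These works do not determine the curve between the endpoints.

Several ideas in the proofs come from other fields. Duality combined with Hardy space estimates was used for statistical inverse problems by Polyanskiy, Suresh and Wu [15]. Macke, Ségard and Wielonsky [16] showed that a causal filter needs a large out-of-band gain to advance a pulse. The same mechanism operates here, with the number of faults in the role of time. Our hard instances use a random spacetime code in the sense of [17]. Section V combines Carleman's continuation formula [18] with the control of average-case error by the Frobenius norm, as used for classical simulation in [19].

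### D. Organization

Section II defines the model. Section III gives the estimator and the optimal trade-off. Section IV treats training, and Section V treats mixed inputs. The proofs are in the appendices.

## II. Problem Formulation

### A. Variational Quantum Eigensolver

A parameterized quantum circuit (PQC) applies $M$ unitary layers to $n$ qubits prepared in $|0\rangle$. Each of its $D$ parameters enters through one gate $\exp(-i\theta_d\Gamma_d/2)$, where $\Gamma_d$ is a Pauli string. As in [1], the remaining gates are arbitrary fixed unitaries. The loss is the expectation of an observable $H$ with $\|H\|\le1$.

### B. Noisy Quantum Gates

After each layer, the qubits are partitioned into groups. Each group in each layer is a *location*, and there are $J$ locations in total. Location $j$ has a rate $\epsilon_j\ge0$ and a distribution $\nu_j$ on its non-identity Pauli strings. Put

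$$\lambda=\sum_j\epsilon_j,\qquad \epsilon=\max_j\epsilon_j .$$

At *noise level* $t$, each location $j$ independently suffers a Poisson number of faults with mean $t\epsilon_j$, each drawn from $\nu_j$. This is the Pauli–Lindblad model [4]. It includes depolarizing noise and, with one location per layer, arbitrary spatial correlations. Appendix D transfers the results on optimal exponents to the Bernoulli channels of [1].

A *pattern* assigns a Pauli string, modulo phase, to every location. Patterns form an abelian group, written additively. The weight $|\mathbf f|$ is the number of non-identity entries of the pattern $\mathbf f$.

Let $L(\theta;\mathbf f)$ be the loss when the pattern $\mathbf f$ acts, and let

$$L_t(\theta)=\mathbb E_t\,L(\theta;\mathbf f)$$

be its mean at noise level $t$. The device has $t=1$, and the noiseless loss is $L_0$. Removing a fraction $r$ of the noise means estimating $L_s$, where throughout

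$$s=1-r .$$

In each coordinate, $L_t$ is a linear combination of $1$, $\cos\theta_d$ and $\sin\theta_d$. The parameter-shift rule therefore holds at every noise level.

### C. Feasible Protocols

The feasible operations are those of [1], namely the noisy gates combined with Pauli gates. In each of $N$ shots, a *protocol* chooses $\theta$ and an inserted pattern $\boldsymbol\alpha$. The device draws $\mathbf f$ at level 1, runs the circuit with the pattern $\boldsymbol\alpha+\mathbf f$, and returns the outcome of measuring $H$.

The choices may be randomized and adaptive, and the post-processing is arbitrary. The protocol knows the noise model and treats the fixed gates as a black box. This class includes PEC and any extrapolation based on probabilistic noise amplification.

For a given noise model, the minimax error is

$$\delta^*(r,N)=\inf_{\text{protocols}}\ \sup_{\text{PQC},\,H,\,\theta}\big(\mathbb E\,|\hat L-L_s(\theta)|^2\big)^{1/2}.$$

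A *linear estimator* is specified by real weights $a_{\boldsymbol\alpha}$, and its *overhead* is $Z=\sum|a_{\boldsymbol\alpha}|$. It draws $\boldsymbol\alpha$ with probability $|a_{\boldsymbol\alpha}|/Z$ and multiplies the outcome by $Z\operatorname{sgn}(a_{\boldsymbol\alpha})$. If its bias is at most $b$, the average of $N$ independent shots satisfies

$$\mathbb E\,|\hat L-L_s(\theta)|^2\le b^2+Z^2/N. \tag{1}$$

## III. Impact of the Shot Budget

### A. Estimating the Loss

A *random fault* is obtained by choosing location $j$ with probability $\epsilon_j/\lambda$ and then a Pauli string from $\nu_j$. Noise at level $t$ consists of a Poisson number of independent random faults. The generating function of this number is

$$P_t(z)=e^{t\lambda(z-1)} .$$

Consider the estimator that inserts $k$ random faults with weight $a_k$, and write $a(z)=\sum_{k\ge0}a_kz^k$. Inserted and natural faults have the same distribution, so the total number of faults has the signed distribution $aP_1$. The mean loss given this total lies in $[-1,1]$. Hence, for every circuit, observable and $\theta$,

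$$b\le\|aP_1-P_s\|_1,\qquad Z\le\|a\|_1, \tag{2}$$

where $\|\cdot\|_1$ is the sum of the absolute values of the Taylor coefficients.

Zero error in (2) forces $a=P_s/P_1$. This is partial PEC, with $\|a\|_1=|a(-1)|=e^{2r\lambda}$. The value at $z=-1$ restores the parity of the number of faults, which the residual noise almost erases anyway. This suggests matching $P_s$ only on an arc $z=e^{i\xi}$, $|\xi|\le\phi$. The obstacle is that $a$ must remain a power series, because a negative number of faults cannot be inserted.

### B. Properties of the Estimate

Parameterize the budget by an angle $\phi\in(0,\pi)$:

$$N=\lceil e^{E\lambda}\rceil,\qquad E=2m,\qquad m=1-\cos\phi. \tag{3}$$

Define

$$R(x)=\frac2\pi\int_0^\phi\frac{\sin^2\xi\,d\xi}{1-2x\cos\xi+x^2},\qquad B(r,\phi)=\int_{-1}^1\max\{R(x)-r,0\}\,dx. \tag{4}$$

By Lemma A.1, $\int_{-1}^1R=m$, and $R$ increases strictly from $R(-1)=r_-$ to $R(1)=r_+$, where

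$$r_\pm=r_\pm(\phi)=\frac{\phi\pm\sin\phi}{\pi}.$$

In particular, $B(r,\phi)>0$ exactly when $r<r_+$.

**Theorem 3.1.** *Fix $\phi\in(0,\pi)$, $0\le r<r_+$ and $0<\beta<B(r,\phi)$. For all sufficiently large $\lambda$, there are real weights $a_k$, depending only on $(\lambda,r,\phi)$, such that*

$$\|aP_1-P_s\|_1\le e^{-\beta\lambda},\qquad \|a\|_1\le e^{(m-\beta)\lambda}. \tag{5}$$

*With the budget (3), the resulting estimator has root-mean-square error at most $\sqrt2\,e^{-\beta\lambda}$. This holds for every circuit, every observable and every noise model of total rate $\lambda$.*

*Proof:* See Appendix B. ∎

The weights are explicit. Their tail beyond $k=O(\lambda^2)$ is negligible, so the number of weights needed depends only on $\lambda$.

### C. Optimal Trade-Off

The converse holds along every sequence of noise models that satisfies the following condition.

**Assumption 3.1.** *Each location contains at most two qubits. Moreover, $\lambda\to\infty$, $\epsilon\to0$ and $\lambda\ln(J/\lambda)=o(n)$.*

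For equal rates, the last condition reads $\epsilon M\ln(1/\epsilon)\to0$. It describes wide circuits with many faults in total and few faults per qubit.

**Theorem 3.2.** *Under Assumption 3.1, fix $\phi\in(0,\pi)$ and $r\in[0,1]$, and let $N$ be given by (3). Then*

$$\delta^*(r,N)=\exp\big(-\lambda B(r,\phi)+o(\lambda)\big). \tag{6}$$

*If $r>r_+$, then $\delta^*(r,N)\to1$.*

*Proof:* See Appendix C. ∎

By (1), the error exponent of partial PEC is

$$m-2r=\int_{-1}^1(R(x)-r)\,dx .$$

The optimal exponent is the integral of the positive part of the same function. This yields three phases.

1. For $r\le r_-$, the two integrals agree, and partial PEC has the optimal exponent.
2. For $r_-<r<r_+$, the estimator of Theorem 3.1 is exponentially more accurate than partial PEC.
3. For $r>r_+$, no protocol has asymptotically smaller worst-case error than the constant estimate $0$.

Define $E(r)$ by $E(r_+(\phi))=2(1-\cos\phi)$. It is the shot exponent for reaching any fixed accuracy in $(0,1)$. Its derivative is $2\pi\tan(\phi/2)$, so it is strictly convex. Since $E(0)=0$ and $E(1)=4$, we have $E(r)<4r$ throughout $(0,1)$.

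## IV. Impact on Training

### A. Convergence of SGD

Estimate each partial derivative by the parameter-shift rule. At each shifted point, use $N_m$ shots of a linear estimator with a fresh pattern in every shot. Let the estimator have overhead $Z$ and bias at most $b$ uniformly in $\theta$. The usual analysis of biased SGD [20], recalled in Appendix D, gives for learning rate $1/D$

$$\frac1T\sum_{i=0}^{T-1}\mathbb E\|\nabla L_s(\theta^i)\|^2\le\frac{4D}{T}+Db^2+\frac{DZ^2}{2N_m}. \tag{7}$$

Let $0<\delta\le1$, and suppose that $b\le\delta/\sqrt{3D}$. Then a uniformly chosen iterate $\hat\theta$ satisfies $\mathbb E\|\nabla L_s(\hat\theta)\|^2\le\delta^2$ after

$$O\big(D^3(1+Z^2)/\delta^4\big) \tag{8}$$

shots in total. No Polyak–Łojasiewicz condition is needed.

**Theorem 4.1.** *Fix $r\in(0,1)$ and $E\in(0,4)$, and allow $\lceil e^{E\lambda}\rceil$ shots in total.*

*(i) If $E>E(r)$ and $\ln(D/\delta)=o(\lambda)$, then for large $\lambda$, SGD with the estimator of Theorem 3.1 achieves $\mathbb E\|\nabla L_s(\hat\theta)\|^2\le\delta^2$ on every PQC.*

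*(ii) If $E<E(r)$ and Assumption 3.1 holds, then for every protocol there is a PQC with $D=1$ on which $\mathbb E|L_s'(\hat\theta)|^2\ge\frac12-o(1)$.*

*Proof:* See Appendix D. ∎

An optimizer only has to return parameters, and it can pool information across iterations. Part (ii) shows that neither fact lowers the worst-case exponent.

### B. Optimal Error Floor

We now evaluate the trained parameters on the noiseless circuit. Partial mitigation helps with this criterion when individual faults have a limited effect.

Call a problem *$\Delta$-stable* if changing one entry of any pattern changes $L(\theta;\mathbf f)$ by at most $\Delta/\lambda$, for all $\theta$. This implies $|L_t-L_0|\le t\Delta$. Define

$$\mathrm{Floor}(N)=\inf_{\text{protocols}}\ \sup\ \Big(\mathbb E\,L_0(\hat\theta)-\min_\theta L_0(\theta)\Big),$$

where the supremum is over $\Delta$-stable problems with $D$ parameters.

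**Theorem 4.2.** *Under Assumption 3.1, let $D=o(\lambda)$, $0<\Delta\le1$ and $\ln(1/\Delta)=o(\lambda)$. For fixed $\phi\in(0,\pi)$ and the budget (3),*

$$(1-2^{-D})(1-r_+)-o(1)\ \le\ \frac{\mathrm{Floor}(N)}{2\Delta}\ \le\ 1-r_++o(1).$$

*In particular, if $D\to\infty$, then*

$$\mathrm{Floor}(N)=2\Delta\Big(1-\frac{\phi+\sin\phi}{\pi}+o(1)\Big).$$

*Proof:* See Appendix D. ∎

Minimizing the unmitigated loss guarantees the floor $2\Delta$, and partial PEC lowers this guarantee by the fraction $E/4$. The optimal reduction is $r_+$, which is about $(2/\pi)\sqrt E$ for small $E$. For example, at $E=0.653$ partial PEC lowers the guarantee by 16%, while the optimal protocol halves it.

## V. Impact of Mixed Inputs

In learning and compilation tasks, the circuit acts on an input $\rho_x$ drawn from an ensemble. Let $L_t(\theta,x)$ be the corresponding expectation, and put

$$K=2^n\,\|\mathbb E_x\rho_x\| .$$

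Uniformly random basis states and uniformly random product states both have $K=1$.

Fix $s\in(0,1)$ and a bias target $b\in(0,1)$, and set

$$\omega=\frac2\pi\arcsin s,\qquad \tau=\frac1\omega\ln\frac{\sqrt K}{b}.$$

Any noise level $t\ge1$ can be realized by inserting a Poisson number of random faults with mean $(t-1)\lambda$. The following expression is therefore the mean of a linear estimator:

$$\tilde L(\theta,x)=e^{\tau(1-\omega)}\int_{-\infty}^{\infty}L_{\cosh(\pi y/2)}(\theta,x)\,\frac{\sin(\pi\omega)\cos(\tau y)}{2(\cosh\pi y+\cos\pi\omega)}\,dy. \tag{9}$$

**Theorem 5.1.** *(i) For every circuit, observable, noise model and $\theta$, the estimator (9) satisfies*

$$\big(\mathbb E_x|\tilde L(\theta,x)-L_s(\theta,x)|^2\big)^{1/2}\le b,\qquad Z\le(\sqrt K/b)^{1/\omega-1}. \tag{10}$$

*(ii) Suppose that, for every noise model, some linear estimator with overhead at most $Z$ meets the bias bound in (10) simultaneously for all circuits, observables and ensembles with $K=1$. Then $Z\ge b^{-(1/\omega-1)+o(1)}$ as $b\to0$.*

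*Proof:* See Appendix E. ∎

Taking $b=\delta/2$ gives root-mean-square error $\delta$ with $O(K^{1/\omega-1}\delta^{-2/\omega})$ shots. For $s=1/2$, this is $O(K^2\delta^{-6})$.

The average in (10) is over inputs only, so the bound holds at every point that an optimizer visits. For a loss $\mathbb E_x[y_xL_t(\theta,x)]$ with labels $|y_x|\le1$, the Cauchy–Schwarz inequality bounds the bias by $b$ uniformly in $\theta$. By (8), SGD then reaches a $\delta$-stationary point at any fixed fraction of the hardware noise with $\mathrm{poly}(K,D,1/\delta)$ shots, independently of $\lambda$.

## VI. Conclusions

Accepting an exponentially small bias makes partial error mitigation exponentially cheaper. For black-box protocols that insert Pauli gates, we have determined the optimal relation between residual noise, accuracy and shots, together with its consequences for training. For highly mixed inputs, a constant-factor noise reduction has only polynomial cost.

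The noise model is assumed known, and the results of Sections III and IV are asymptotic in $\lambda$. The converse uses general layers and observables, as the model of [1] allows. It does not constrain methods that exploit known circuit structure or add qubits. The optimality in Theorem 5.1 is proved only among linear estimators.

## Appendix A: An Auxiliary Function

Write $z=e^{i\xi}$ with $|\xi|\le\pi$. Call $|\xi|\le\phi$ the *pass arc* and its complement the *stop arc*. Put

$$u(\xi)=\min\{0,\cos\xi-\cos\phi\},\qquad u_k=\frac1\pi\int_0^\pi u(\xi)\cos k\xi\,d\xi,$$

$$g(z)=u_0+2\sum_{k\ge1}u_kz^k,\qquad G=e^{\lambda g}.$$

Since $u_k=O(k^{-2})$, the function $g$ is analytic in the unit disc and continuous on its closure. Its coefficients are real, and $\operatorname{Re}g=u$ on the circle. Consequently,

$$|G|=1\ \text{ on the pass arc},\qquad |G|=e^{m\lambda}|P_1|\le1\ \text{ on the stop arc}. \tag{11}$$

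Also $|G/P_1|\le e^{m\lambda}$ on the whole circle.

Set $h(z)=s(z-1)-g(z)$ and $V=-\operatorname{Re}h$, so that $P_s/G=e^{\lambda h}$. On the circle,

$$V(e^{i\xi})=\begin{cases}s(1-\cos\xi),&|\xi|\le\phi,\\ m-r(1-\cos\xi),&|\xi|\ge\phi.\end{cases} \tag{12}$$

**Lemma A.1.** *On $(-1,1)$, we have $g'=1-R$ and $R'>0$. The function $R$ is continuous on $[-1,1]$, with $R(\pm1)=r_\pm$ and $\int_{-1}^1R=m$. Moreover, $\max_{[-1,1]}V=B(r,\phi)\le sm$.*

*Proof:* Integration by parts gives $ku_k=\frac1\pi\int_\phi^\pi\sin\xi\sin k\xi\,d\xi$. Define

$$q_x(\xi)=\frac2\pi\,\frac{\sin^2\xi}{1-2x\cos\xi+x^2}=\frac2\pi\sum_{k\ge1}x^{k-1}\sin\xi\sin k\xi .$$

Then $g'(x)=\int_\phi^\pi q_x$. Orthogonality of the sines gives $\int_0^\pi q_x=1$, so $g'=1-R$.

The function

$$\partial_x\ln q_x=\frac{2(\cos\xi-x)}{1-2x\cos\xi+x^2}$$

has mean zero under $q_x$. Its derivative with respect to $\cos\xi$ is $2(1-x^2)/(1-2x\cos\xi+x^2)^2>0$, so it decreases strictly in $\xi$. Its integral against $q_x$ over $[0,\phi]$, which equals $R'(x)$, is therefore positive.

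Since $q_x\le2/\pi$, dominated convergence gives continuity at the endpoints, where $R(\pm1)=\frac1\pi\int_0^\phi(1\pm\cos\xi)\,d\xi=r_\pm$. From $g(1)=0$ and $g(-1)=-1-\cos\phi$, we get $\int_{-1}^1R=m$.

Finally, $V(x)=\int_x^1(R-r)$ for real $x$. Because $R$ increases, the maximum of this expression is $B(r,\phi)$. By (12) and the maximum principle, $V\le sm$ on the disc. ∎

**Lemma A.2.** *Let $z_0$ lie in the closed upper half-disc, with $V(z_0)>\beta$. Then some polygonal path in the closed disc joins $z_0$ to $e^{i\phi}$ and has $V>\beta$ throughout.*

*Proof:* Let $\mathcal O$ be the component of $\{V>\beta\}$ in the closed disc that contains $z_0$. It is relatively open, hence polygonally connected. If it missed the circle, then $V=\beta$ on its boundary, contradicting the maximum principle.

Thus a path in $\mathcal O$ joins $z_0$ to the circle. Since $V(\bar z)=V(z)$, we may reflect the parts of this path that lie below the real axis, so that it ends on the upper semicircle. By (12), $V$ does not decrease as we move along this semicircle toward $e^{i\phi}$. Hence $e^{i\phi}\in\mathcal O$. ∎

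## Appendix B: Proof of Theorem 3.1

On the circle, let $\psi$ equal $P_s/G$ on the pass arc and $0$ on the stop arc. Split its Fourier series as $\psi=\psi_++\psi_-$, where $\psi_+$ contains the nonnegative powers of $z$. Define

$$A=G\psi_+/P_1 .$$

This function lies in the Hardy space $H^2$. Its coefficients are real because $\psi(\bar z)=\overline{\psi(z)}$. On the circle,

$$P_s-AP_1=\mathbf 1_{\rm stop}P_s+G\psi_-,\qquad A=\mathbf 1_{\rm pass}\frac{P_s}{P_1}-\frac{G}{P_1}\psi_- .$$

By (11), in the $L^2$ norm of the circle,

$$\|P_s-AP_1\|_2\le e^{-sm\lambda}+\|\psi_-\|_2,\qquad \|A\|_2\le e^{m\lambda}\big(e^{-sm\lambda}+\|\psi_-\|_2\big). \tag{13}$$

*Bounding $\psi_-$.* Choose $\beta'\in(\beta,B(r,\phi))$. Apply Lemma A.2 to a maximizer of $V$ on $[-1,1]$, and adjoin the mirror image of the resulting path. This gives a polygonal path $\mathcal C$ from $e^{-i\phi}$ to $e^{i\phi}$, independent of $\lambda$, on which $V>\beta'$.

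For $k\ge1$, Cauchy's theorem shows that the coefficient of $z^{-k}$ in $\psi$ is

$$\frac1{2\pi i}\int_{\rm pass}e^{\lambda h(z)}z^{k-1}dz=\frac1{2\pi i}\int_{\mathcal C}e^{\lambda h(z)}z^{k-1}dz .$$

Each segment of $\mathcal C$ lies on a chord, and a chord meets the circle transversally. Hence $\int_{\mathcal C}|z|^{k-1}|dz|=O(1/k)$. The coefficient is thus $O(e^{-\beta'\lambda}/k)$, which gives $\|\psi_-\|_2=O(e^{-\beta'\lambda})$. Since $\beta'<sm$, the two bounds in (13) are $O(e^{-\beta'\lambda})$ and $O(e^{(m-\beta')\lambda})$.

*Passing to $\|\cdot\|_1$.* Carry out the construction with $\lambda+1$ in place of $\lambda$, and mark the resulting functions with a tilde. Let $\zeta=\lambda/(\lambda+1)$, so that $\tilde P_t(\zeta z)=e^{-t}P_t(z)$. Define

$$a(z)=e^{-r}\tilde A(\zeta z).$$

Then

$$(aP_1-P_s)(z)=e^{s}(\tilde A\tilde P_1-\tilde P_s)(\zeta z).$$

For any $X\in H^2$, the Cauchy–Schwarz inequality gives

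$$\|X(\zeta\,\cdot)\|_1\le(1-\zeta^2)^{-1/2}\|X\|_2\le\sqrt{\lambda+1}\,\|X\|_2 .$$

Since $\beta'>\beta$, (5) follows for large $\lambda$. The error bound then follows from (1) and (2). The claim about the tail of the weights follows from $|a_k|\le\zeta^k\|\tilde A\|_2$. ∎

## Appendix C: Proof of Theorem 3.2

By Assumption 3.1, we can choose $\eta\to0$ slowly enough that $\eta\ge3\epsilon$ and that

$$w=\lceil3\lambda/\eta\rceil\quad\text{satisfies}\quad w\ln(J/\lambda)=o(n).$$

Put $\varrho=1-\eta$. For large $\lambda$ and $t\le1$,

$$\varrho^w\le e^{-3\lambda},\qquad \Pr\nolimits_t[|\mathbf f|>w]\le e^{-w}\,\mathbb E_te^{|\mathbf f|}\le e^{2\lambda-w}\le e^{-3\lambda}. \tag{14}$$

A *profile* is a real function $F$ on $\{0,1,\dots\}$ that vanishes above $w$. A sequence of profiles is *invisible* if

$$\sqrt N\,\sup_{\boldsymbol\alpha}\big|\mathbb E_1F(|\boldsymbol\alpha+\mathbf f|)\big|\to0 .$$

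We first realize profiles by circuits, and then construct invisible ones.

### 1. A circuit that counts its faults

**Lemma C.1.** *Let $D\le n/2$, and let $F$ be a profile with $|F|\le1$. For large $\lambda$, there are a $\pm1$-valued observable and a family of PQCs, indexed by $\theta^*\in[0,2\pi)^D$, with the following properties. Write*

$$\ell(\theta)=1-2\prod_d\cos^2\frac{\theta_d-\theta_d^*}{2}.$$

*(a) $L_0=F(0)\ell$, and $|L_t-\ell\,\mathbb E_tF(|\mathbf f|)|\le e^{-3\lambda}$ for $t\le1$.*

*(b) Changing one entry of a pattern changes the loss by at most $\max_k|F(k+1)-F(k)|$.*

*(c) If $F$ is invisible, then the transcript of any $N$-shot protocol is within total variation distance $o(1)$ of the transcript obtained with fair-coin outcomes, uniformly in $\theta^*$.*

*Proof:* Use $D$ data qubits, one flag qubit and $n-D-1$ check qubits. Let $C_1,\dots,C_M$ be Clifford unitaries. The first layer applies $R_y(\theta_d-\theta_d^*)$ to data qubit $d$, producing a data state $|\varphi\rangle$, and then applies $C_1$. Layer $l\ge2$ applies $C_lC_{l-1}^\dagger$.

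Let $\mathbf f^{(l)}$ be the part of $\mathbf f$ in layer $l$. Up to phase, the output is

$$C_M\,\Pi(\mathbf f)\,|\varphi\rangle|0\rangle|0\rangle,\qquad \Pi(\mathbf f)=\prod_lC_l^\dagger\mathbf f^{(l)}C_l .$$

Modulo phases, $\Pi$ is a homomorphism into the Pauli group. Let $\operatorname{syn}(\mathbf f)$ be the bit string that $\Pi(\mathbf f)$ writes on the check qubits, and let $\mathcal K$ be the kernel of $\operatorname{syn}$. Let $\hat\Pi(\mathbf f)$ be the restriction of $\Pi(\mathbf f)$ to the data and flag qubits.

*Choice of layers.* Draw the $C_l$ independently and uniformly. If $\mathbf f^{(l)}\ne I$, then $C_l^\dagger\mathbf f^{(l)}C_l$ is a uniform non-identity Pauli string. Conditioning on the other Cliffords shows that each nonzero pattern lies in $\mathcal K$ with probability at most $2^{-(n-D-2)}$.

The number of patterns of weight at most $4w$ is at most $(15eJ/\lambda)^{4w}=2^{o(n)}$. By a union bound, we may fix the $C_l$ so that every nonzero element of $\mathcal K$ has weight greater than $4w$.

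*Choice of observable.* Let $O=I-2|0\rangle\langle0|$ on the data qubits, and set

$$H=C_M\Big(\sum_yH_y\otimes|y\rangle\langle y|\Big)C_M^\dagger .$$

If $y=\operatorname{syn}(\mathbf v)$ for some $\mathbf v$ with $|\mathbf v|\le w$, then $\mathbf v$ is unique, and we define

$$H_y=\hat\Pi(\mathbf v)\Big[F(|\mathbf v|)\,O\otimes\sigma_z+\sqrt{1-F(|\mathbf v|)^2}\;I\otimes\sigma_x\Big]\hat\Pi(\mathbf v)^\dagger .$$

Otherwise, we set $H_y=I\otimes\sigma_x$. The operators $O\otimes\sigma_z$ and $I\otimes\sigma_x$ anticommute and square to the identity, so $H^2=I$.

The flag is always in a basis state, so the $\sigma_x$ terms have mean zero. It follows that

$$L(\theta;\mathbf f)=\sum_{\mathbf c\in\mathcal K}F(|\mathbf f+\mathbf c|)\,\ell_{\mathbf c}(\theta), \tag{15}$$

where $\ell_{\mathbf c}\in[-1,1]$ is the mean of $O\otimes\sigma_z$ in the state $\hat\Pi(\mathbf c)|\varphi\rangle|0\rangle$. At most one term of (15) is nonzero, and $\ell_{\mathbf 0}=\ell$.

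*Properties.* If $|\mathbf f|\le w$, only $\mathbf c=\mathbf 0$ can contribute to (15). Together with (14), this proves (a). Two patterns that differ in one entry cannot be within distance $w$ of different elements of $\mathcal K$, which proves (b).

For (c), fix an inserted pattern $\boldsymbol\alpha$. At most one $\mathbf c\in\mathcal K$ satisfies $|\boldsymbol\alpha+\mathbf c|\le2w$, and only this element can contribute when $|\mathbf f|\le w$. The mean of any shot is therefore bounded in absolute value by

$$\chi=\sup_{\boldsymbol\alpha'}|\mathbb E_1F(|\boldsymbol\alpha'+\mathbf f|)|+e^{-3\lambda}.$$

A $\pm1$ variable with such a mean has relative entropy at most $\chi^2$ with respect to a fair coin. By the chain rule, the relative entropy of an adaptive transcript is at most $N\chi^2=o(1)$. Pinsker's inequality gives (c). ∎

### 2. Invisible profiles

**Lemma C.2.** *(a) Fix $r'\in(r_-,r_+)$ with $r'\ge r$. There is an invisible profile with $|F|\le1$ and*

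$$|\mathbb E_sF(|\mathbf f|)|\ge\exp\big(-\lambda[B(r',\phi)+2(r'-r)]-o(\lambda)\big)-e^{-3\lambda}.$$

*(b) Fix $0<\sigma<1-r_+$. There is $c>0$ with the following property. For every $F_0$ supported on $[0,\sigma\lambda]$ with $|F_0|\le1$, some invisible profile $F$ satisfies $|F-F_0|\le e^{-c\lambda}$ for large $\lambda$.*

*Proof:* We first derive an identity that is used in both parts. Let $p_j$ be the probability that $\mathbf f$ is non-identity at location $j$ at level 1, so that $(1-\epsilon)\epsilon_j\le p_j\le\epsilon_j$. The polynomial

$$Q_{\boldsymbol\alpha}(z)=\mathbb E_1z^{|\boldsymbol\alpha+\mathbf f|}$$

is a product over locations. A location without an insertion contributes $1+p_j(z-1)$. A location with an insertion contributes $q+(1-q)z$ for some $q\le\epsilon$.

On $|z|=\varrho$, the inequality $\eta\ge3\epsilon$ gives

$$|q+(1-q)z|\le1-(1-\epsilon)\eta\le1-2\epsilon\le|1+p_j(z-1)| .$$

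Using $|1+v|\le\exp(\operatorname{Re}v+|v|^2/2)$, we obtain, for every $\boldsymbol\alpha$,

$$|Q_{\boldsymbol\alpha}(\varrho e^{i\xi})|\le e^{\lambda(\cos\xi-1+\eta+4\epsilon)}\le e^{3\eta\lambda}|P_1(e^{i\xi})| . \tag{16}$$

Let $Y$ be continuous on the circle, with $Y(\bar z)=\overline{Y(z)}$. Define the real profile

$$F_Y(k)=\frac{\varrho^k}{2\pi}\int_{-\phi}^{\phi}z^k\,\frac{Y(z)}{G(z)}\,d\xi\qquad(k\le w).$$

By (11), $|F_Y|\le\|Y\|_\infty$. If a random count has generating function $Q$, then by (14) the mean of $F_Y$ at this count equals

$$\frac1{2\pi}\int_{-\phi}^{\phi}Q(\varrho z)\frac{Y(z)}{G(z)}\,d\xi \tag{17}$$

up to an error of at most $\|Y\|_\infty e^{-3\lambda}$.

For $Q=Q_{\boldsymbol\alpha}$, (11) and (16) bound the same integrand on the stop arc by $\|Y\|_\infty e^{-(m-3\eta)\lambda}$. Therefore

$$\bigg|\mathbb E_1F_Y(|\boldsymbol\alpha+\mathbf f|)-\frac1{2\pi}\int_{-\pi}^{\pi}Q_{\boldsymbol\alpha}(\varrho z)\frac{Y(z)}{G(z)}\,d\xi\bigg|\le2\|Y\|_\infty e^{-(m-3\eta)\lambda}. \tag{18}$$

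*Part (a).* Let $\mu=r'-r$ and $Y(z)=ze^{-\mu\lambda(1+z)}$, so that $\|Y\|_\infty\le1$. The integrand in (18) is analytic in the disc and vanishes at the origin, so the integral is zero. Hence $F=\lambda^{-1}e^{-3\eta\lambda}F_Y$ is invisible.

Now let $Q(z)=\mathbb E_sz^{|\mathbf f|}$. Its factors are $1+p_j'(z-1)$ with $p'_j=s\epsilon_j(1+O(\epsilon))$. Thus $\lambda^{-1}\log Q(\varrho z)\to s(z-1)$ uniformly on the closed disc. Expression (17) becomes

$$\frac{e^{-2\mu\lambda}}{2\pi i}\int_{\rm pass}e^{\lambda h_\lambda(z)}dz .$$

Here $h_\lambda$ is analytic and real on the real axis. It converges uniformly to the function $h$ of Appendix A with $r'$ in place of $r$.

By Lemma A.1, this $h$ has a critical point $x_*\in(-1,1)$, determined by $R(x_*)=r'$. At this point,

$$h(x_*)=-B(r',\phi),\qquad h''(x_*)=R'(x_*)>0 .$$

Derivatives converge locally uniformly. Hence $h_\lambda$ has a real critical point $x_\lambda\to x_*$, and, uniformly in $\lambda$,

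$$h_\lambda(x_\lambda+iy)=h_\lambda(x_\lambda)-\tfrac12h_\lambda''(x_\lambda)y^2+O(|y|^3).$$

Fix a small $y_0>0$, so that $V(x_*+iy_0)>B(r',\phi)$. By Lemma A.2, there is a path from $x_*+iy_0$ to $e^{i\phi}$ on which $V$ exceeds $B(r',\phi)$ by a fixed positive amount. The same holds on the short segment from $x_\lambda+iy_0$ to $x_*+iy_0$ for large $\lambda$.

Deform the pass arc into these two pieces, their mirror images, and the vertical segment from $x_\lambda-iy_0$ to $x_\lambda+iy_0$. By Laplace's method, the vertical segment contributes

$$(1+o(1))\,\frac{e^{-2\mu\lambda}\,e^{\lambda h_\lambda(x_\lambda)}}{\sqrt{2\pi\lambda h''(x_*)}}=e^{-\lambda[B(r',\phi)+2\mu]+o(\lambda)} .$$

The other pieces are exponentially smaller. This proves (a).

*Part (b).* Write $G=\sum_lG_lz^l$. Both $u$ and the Poisson kernel are even and nonincreasing on $[0,\pi]$. By the Hardy–Littlewood rearrangement inequality, their convolution is largest at $\xi=0$. Thus $\max_{|z|=y}\operatorname{Re}g=g(y)$ for $0<y<1$, and Cauchy's estimate gives

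$$|G_l|\le e^{\lambda(g(y)-\sigma\ln y)}\qquad(l\le\sigma\lambda).$$

By Lemma A.1, as $y\uparrow1$,

$$g(y)-\sigma\ln y=-(1-r_+-\sigma)(1-y)+o(1-y).$$

Fix $y$ at which this quantity is negative, and call its value $-2c$.

Define the real polynomial $\Psi$ by the coefficients

$$\Psi_j=\sum_{l\ge0}G_l\,F_0(j+l)\,\varrho^{-(j+l)} .$$

For large $\lambda$,

$$\|\Psi\|_\infty\le(\lambda+1)^2\varrho^{-\lambda}e^{-2c\lambda}\le e^{-c\lambda}.$$

Take $Y=\overline\Psi$ on the circle, and let $X(z)=Q_{\boldsymbol\alpha}(\varrho z)/G(z)$. By Parseval's identity, the integral term in (18) equals

$$\sum_jX_j\Psi_j=\sum_kF_0(k)\varrho^{-k}(GX)_k=\mathbb E_1F_0(|\boldsymbol\alpha+\mathbf f|).$$

Let $F=F_0-F_Y$. Then $|F-F_0|\le e^{-c\lambda}$, and (18) gives

$$|\mathbb E_1F(|\boldsymbol\alpha+\mathbf f|)|\le2e^{-(m+c-3\eta)\lambda}$$

for all $\boldsymbol\alpha$. Hence $F$ is invisible. ∎

### 3. Completing the proof

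The upper bound in (6) follows from Theorem 3.1 when $r<r_+$. Otherwise $B(r,\phi)=0$, and the estimate $0$ suffices.

For the lower bound, apply Lemma C.1 with $D=1$, $\theta=0$, $\theta^*\in\{0,\pi\}$ and an invisible profile $F$. Up to $e^{-3\lambda}$, the two target values are $\mp\mathbb E_sF(|\mathbf f|)$. The two transcript distributions are at distance $o(1)$. For any estimate, the average squared distance to two numbers is at least the square of half their difference. Integrating this inequality against the common part of the two distributions gives

$$\delta^*(r,N)\ge(1-o(1))\big(|\mathbb E_sF(|\mathbf f|)|-e^{-3\lambda}\big). \tag{19}$$

Since $B\le m<2$, the terms $e^{-3\lambda}$ are negligible in each of the following cases.

- If $r_-<r<r_+$, use Lemma C.2(a) with $r'=r$.
- If $r\le r_-$, use the same lemma and let $r'\downarrow r_-$. Then $B(r',\phi)+2(r'-r)\to m-2r=B(r,\phi)$.
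- If $r=r_+$, increase $\phi$ slightly, which can only decrease $\delta^*$. The first case and the continuity of $B$ in $\phi$ give (6).
- If $r>r_+$, choose $\sigma\in(s,1-r_+)$. Apply Lemma C.2(b) to $F_0=\mathbf 1_{[0,\sigma\lambda]}$, and divide the result by $1+e^{-c\lambda}$. At level $s$, the number of faults is at most $\sigma\lambda$ with probability $1-o(1)$. Thus $\mathbb E_sF(|\mathbf f|)\to1$, and (19) gives $\delta^*\to1$. ∎

## Appendix D: Proofs for Section IV

*Proof of (7) and (8).* Applying the parameter-shift rule twice bounds every entry of the Hessian of $L_s$ by 1. Hence $L_s$ is $D$-smooth. Given the current iterate, the gradient estimate has squared bias at most $Db^2$ and variance at most $DZ^2/(2N_m)$. Smoothness then gives

$$\mathbb E\,L_s(\theta^{i+1})\le\mathbb E\,L_s(\theta^i)-\frac1{2D}\Big(\mathbb E\|\nabla L_s(\theta^i)\|^2-Db^2-\frac{DZ^2}{2N_m}\Big).$$

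Summing over $i$ and using $|L_s|\le1$ proves (7). For (8), take $T=\lceil12D/\delta^2\rceil$ and $N_m=\lceil3DZ^2/(2\delta^2)\rceil$, and count $2DN_mT$ shots. ∎

*Proof of Theorem 4.1.* Define $\phi$ by (3). In case (i), we have $r<r_+$. Theorem 3.1 gives $b\le e^{-\beta\lambda}$ and $Z^2\le e^{(E-2\beta)\lambda}$ for a fixed $\beta>0$. The bias condition then holds for large $\lambda$, and (8) is within the budget.

In case (ii), we have $r>r_+$. Use the profile from the last case of Appendix C, with $\theta^*$ uniform. By Lemma C.1(a) and the parameter-shift rule, $L_s'(\theta)=\sin(\theta-\theta^*)+o(1)$ uniformly. With fair-coin outcomes, $\hat\theta$ is independent of $\theta^*$, so $\mathbb E\sin^2(\hat\theta-\theta^*)=\frac12$. By Lemma C.1(c), the true value differs from this by $o(1)$. Some $\theta^*$ attains at least the average. ∎

*Proof of Theorem 4.2.* For the upper bound, fix $r<r_+$. Divide the shots equally among the points of the grid $\{0,2\pi/3,4\pi/3\}^D$, and estimate $L_s$ at each point using Theorem 3.1.

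Interpolate the estimates with products of the functions $(1+2\cos(\theta_d-2\pi k/3))/3$. These products are bounded by 1, and they reproduce $L_s$ exactly from its grid values. The interpolant $\hat L$ therefore satisfies

$$\mathbb E\sup_\theta|\hat L-L_s|\le3^D\Big(b+Z\sqrt{2\cdot3^D/N}\Big)\le e^{-\beta\lambda+o(\lambda)}=o(\Delta).$$

Stability gives $|L_s-L_0|\le s\Delta$. A minimizer of $\hat L$ thus has expected excess noiseless loss at most $2s\Delta+o(\Delta)$. Now let $r\uparrow r_+$.

For the lower bound, fix $0<\sigma<1-r_+$. Apply Lemma C.2(b) to $F_0(k)=\max\{\sigma-k/\lambda,0\}$, and multiply the resulting profile by $\Delta/(1+2\lambda e^{-c\lambda})$. This gives an invisible $F$ with $|F|\le1$, with increments at most $\Delta/\lambda$, and with $F(0)=\Delta(\sigma+o(1))$.

By Lemma C.1, the associated problems are $\Delta$-stable, and their excess loss is $F(0)(1+\ell(\hat\theta))$. Draw $\theta^*$ uniformly. With fair-coin outcomes,

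$$\mathbb E[1+\ell(\hat\theta)]=2(1-2^{-D}).$$

By Lemma C.1(c), the true expectation differs from this by $o(1)$. Letting $\sigma\uparrow1-r_+$ completes the proof. ∎

*Bernoulli noise.* Suppose that location $j$ suffers one fault with probability $t\epsilon_j$ and none otherwise, as in [1]. Under Assumption 3.1, Theorems 3.2, 4.1 and 4.2 remain valid.

The converse proofs apply unchanged. For the upper bounds, work in the convolution algebra of signed measures on patterns. The Bernoulli law is the Poisson law multiplied by

$$c_t=\prod_j\big(1+t\epsilon_j(\nu_j-1)\big)\,e^{-t\epsilon_j(\nu_j-1)} .$$

For $t\le1$ and $\epsilon\le1/4$, expanding the logarithm gives $\|c_t^{\pm1}\|_1\le e^{4\epsilon\lambda}$. Replacing the weights $a$ by $a\,c_sc_1^{-1}$ therefore changes both bounds in (5) by a factor $e^{o(\lambda)}$.

## Appendix E: Proof of Theorem 5.1

*Part (i).* Write $L_t(\theta,x)=\operatorname{Tr}(\rho_xH_t)$, where $H_t$ is the observable propagated backward through the noisy circuit. Each noise layer multiplies every Pauli string by $e^{-tv}$, for some $v\ge0$ that depends on the string. Each unitary layer preserves the Frobenius norm.

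Thus $H_t$ is an entire function of $t$, and $\operatorname{Tr}(H_t^\dagger H_t)\le2^n$ whenever $\operatorname{Re}t\ge0$. For such $t$, the Cauchy–Schwarz inequality gives

$$\mathbb E_x|L_t(\theta,x)|^2\le\mathbb E_x\operatorname{Tr}(\rho_xH_t^\dagger H_t)\le K. \tag{20}$$

The map $t=\sin(\pi\zeta/2)$ sends the strip $0\le\operatorname{Re}\zeta\le1$ into the closed right half-plane. It sends $\omega$ to $s$, and it sends $1+iy$ to $\cosh(\pi y/2)$.

Apply the Poisson formula for the strip, at the point $\omega$, to the bounded analytic function

$$\zeta\mapsto e^{\tau(\zeta-\omega)}L_{\sin(\pi\zeta/2)}(\theta,x).$$

The Poisson kernels on the right and left edges are

$$\frac{\sin\pi\omega}{2(\cosh\pi y\pm\cos\pi\omega)},$$

with total masses $\omega$ and $1-\omega$, respectively. By evenness in $y$, the right edge contributes exactly (9). By (20), the contribution of the left edge has root-mean-square value at most $\sqrt Ke^{-\tau\omega}=b$. The total absolute weight in (9) is at most $e^{\tau(1-\omega)}$, which is the stated bound on $Z$.

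*Part (ii).* Consider the identity circuit followed by independent bit-flip noise of rate $\epsilon$ on $n$ qubits. Use uniformly random basis inputs and the observable $H=\prod_{j\in S}\sigma_z^{(j)}$. Put $\kappa=e^{-2\epsilon}$. The bias condition states that, for every set $S$,

$$\Big|\kappa^{s|S|}-\sum_{\boldsymbol\alpha}a_{\boldsymbol\alpha}(-1)^{|S\cap\mathrm{flip}(\boldsymbol\alpha)|}\kappa^{|S|}\Big|\le b,$$

where $\mathrm{flip}(\boldsymbol\alpha)$ is the set of bits that $\boldsymbol\alpha$ flips.

Fix $v_0>0$. For $0\le v\le v_0$, average this inequality over a random $S$ that contains each qubit independently with probability $q=v/(n(1-\kappa))$. A pattern that flips $k$ bits contributes

$$(1-q(1-\kappa))^{n-k}(1-q(1+\kappa))^k=e^{-t_kv}+o(1),\qquad t_k=1+\frac{2\kappa k}{n(1-\kappa)}\ge1 .$$

The error term vanishes as $n\to\infty$, uniformly in $k$ and $v$. The target tends to $\exp(-v(1-\kappa^s)/(1-\kappa))$.

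Take $\epsilon$ small and then $n$ large. We obtain a signed measure $\tilde a$ on $[1,\infty)$, of total variation at most $Z$, such that

$$\Big|e^{-sv}-\int e^{-tv}\,\tilde a(dt)\Big|\le2b\qquad(0\le v\le v_0). \tag{21}$$

For $p\ge1$, we test (21) against the Bessel function

$$W(v)=\frac12\int_{-\infty}^\infty e^{-v\cosh y+ipy}\,dy .$$

Shifting the contour to $\operatorname{Im}y=\pi/2-1/p$ and integrating over $v$ gives

$$\int_0^\infty|W(v)|\,dv\le\frac{\pi e^{1-\pi p/2}}{2\sin(1/p)}\le\pi p\,e^{1-\pi p/2}.$$

For $t=\cos\vartheta$, its Laplace transform is the standard integral [21, §3.983]

$$\hat W(t)=\int_0^\infty\frac{\cos py\,dy}{\cosh y+t}=\frac{\pi\sinh p\vartheta}{\sin\vartheta\,\sinh\pi p}.$$

For $t\ge1$, the angle $\vartheta$ is imaginary, so $|\hat W(t)|\le\pi p/\sinh\pi p$.

Integrate (21) against $W$. The range $v>v_0$ contributes at most $(1+Z)\int_{v_0}^\infty|W|$, which vanishes as $v_0\to\infty$. With $\vartheta=\arccos s=\pi(1-\omega)/2$, we conclude that

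$$\sinh p\vartheta\le pZ+bp\,e^{1+\pi p/2}.$$

Fix $\gamma\in(0,1)$, and choose $p$ so that $e^{\pi\omega p/2}=b^{-(1-\gamma)}$. The last term then equals $p\,b^\gamma e^{1+p\vartheta}$, which is $o(e^{p\vartheta})$ as $b\to0$. Hence, for small $b$,

$$Z\ge\frac{e^{p\vartheta}}{4p}=\frac{b^{-(1-\gamma)(1/\omega-1)}}{4p}.$$

Since $p=O(\ln(1/b))$ and $\gamma$ is arbitrary, (ii) follows. ∎

## References

[1] S. T. Jose and O. Simeone, "Error mitigation-aided optimization of parameterized quantum circuits: Convergence analysis," arXiv:2209.11514, 2022.

[2] K. Temme, S. Bravyi, and J. M. Gambetta, "Error mitigation for short-depth quantum circuits," *Phys. Rev. Lett.* 119, 180509, 2017.

[3] S. Endo, S. C. Benjamin, and Y. Li, "Practical quantum error mitigation for near-future applications," *Phys. Rev. X* 8, 031027, 2018.

[4] E. van den Berg, Z. K. Minev, A. Kandala, and K. Temme, "Probabilistic error cancellation with sparse Pauli–Lindblad models on noisy quantum processors," *Nat. Phys.* 19, 1116, 2023.

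[5] Z. Cai, "Multi-exponential error extrapolation and combining error mitigation techniques for NISQ applications," *npj Quantum Inf.* 7, 80, 2021.

[6] A. Mari, N. Shammah, and W. J. Zeng, "Extending quantum probabilistic error cancellation by noise scaling," arXiv:2108.02237, 2021.

[7] C. Piveteau, D. Sutter, and S. Woerner, "Quasiprobability decompositions with reduced sampling overhead," *npj Quantum Inf.* 8, 12, 2022.

[8] Y.-H. Chen, "Faster probabilistic error cancellation," arXiv:2506.04468, 2025.

[9] P. Suchsland, T. Schuster, M. S. Rudolph, N. Noll, T. E. O'Brien, and Z. K. Minev, "Quantum error mitigation from information dynamics," arXiv:2609.31934, 2026.

[10] R. Takagi, "Optimal resource cost for error mitigation," arXiv:2006.12509, 2020.

[11] R. Takagi, S. Endo, S. Minagawa, and M. Gu, "Fundamental limits of quantum error mitigation," arXiv:2109.04457, 2021.

[12] R. Takagi, H. Tajima, and M. Gu, "Universal sampling lower bounds for quantum error mitigation," arXiv:2208.09178, 2022.

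[13] K. Tsubouchi, T. Sagawa, and N. Yoshioka, "Universal cost bound of quantum error mitigation based on quantum estimation theory," *Phys. Rev. Lett.* 131, 210601, 2023.

[14] Y. Quek, D. Stilck França, S. Khatri, J. J. Meyer, and J. Eisert, "Exponentially tighter bounds on limitations of quantum error mitigation," *Nat. Phys.* 20, 1648, 2024.

[15] Y. Polyanskiy, A. T. Suresh, and Y. Wu, "Sample complexity of population recovery," in *Proc. COLT*, 2017.

[16] B. Macke, B. Ségard, and F. Wielonsky, "Optimal superluminal systems," arXiv:physics/0503055, 2005.

[17] N. Delfosse and A. Paetznick, "Spacetime codes of Clifford circuits," arXiv:2304.05943, 2023.

[18] L. Aizenberg, *Carleman's Formulas in Complex Analysis*. Kluwer, 1993.

[19] T. Schuster, C. Yin, X. Gao, and N. Y. Yao, "A polynomial-time classical algorithm for noisy quantum circuits," arXiv:2407.12768, 2024.

[20] A. Ajalloeian and S. U. Stich, "On the convergence of SGD with biased gradients," arXiv:2008.00051, 2020.

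[21] I. S. Gradshteyn and I. M. Ryzhik, *Table of Integrals, Series, and Products*, 7th ed. Academic Press, 2007.
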